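# Nearest Neighbors and Embeddings for Hausdorff Metrics over High-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Farach-Colton and Indyk solved the approximate nearest neighbor problem for the Hausdorff metric on $s$-point subsets of $l_p^d$ by embedding this metric into $l_\infty$. The dimension of their embedding, and with it the query time and storage, is exponential in $d$.

We remove this dependence from the search problem. For $n$ sets and any fixed $\rho>0$, our data structure has storage $(sdn)^{1+\rho}$ and query time $s^{2+\rho}d^{1+\rho}$, up to factors polylogarithmic in $n$. For fixed $p<\infty$ it is randomized and has approximation $O(\log\log s)$. For $p=\infty$ it is deterministic and has approximation $O(\log\log sd)$.

For $p=\infty$ we also improve the embedding itself, in the original setting of one distance scale and a box of side $I$. Distortion $O(\log s)$ is achievable in $(2d)^{O(\log s)}\log 2I$ dimensions. In contrast, every constant distortion requires $2^{\Omega(d)}$ dimensions once $s$ is a large enough power of $d$.

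## 1 Introduction

In the *approximate nearest neighbor* problem, we preprocess $n$ elements of a metric space so that, given a query, we can quickly find an element at most $c$ times farther from it than the closest one. In this paper the elements are themselves sets of at most $s$ points of $l_p^d$. They are compared by the *Hausdorff distance*, the least $r$ such that each set lies in the $r$-neighborhood of the other. We call this metric space $H^s(l_p^d)$.

Farach-Colton and Indyk [5] embedded it, at a given distance scale, into $l_\infty$ of dimension roughly $2^{O(d)}s^2$. Combined with Indyk's data structure for $l_\infty$ [7], this gives query time roughly $2^{O(d)}s^2\log n$, storage roughly $2^{O(d)}s^2n^{1+\rho}$, and approximation $O(\log(d+\log s))$. For $p<\infty$, singletons already force the embedding to be exponential in $d$. For $p=\infty$, the lower bound in [5] shows only that the dimension must be superlinear in $s$ or exponential in $d$. The authors expected both to hold.

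Later, Backurs and Sidiropoulos [2] handled all scales at once for $p=2$, with dimension and distortion $s^{O(s+d)}$. Indyk [8] gave an algorithm for ordered tuples of points, which loses a factor $O(\log\log n)$. It relies on a fixed correspondence between the points of two tuples, which the Hausdorff distance does not supply. We know of no earlier data structure that retains the guarantees of [5] with polynomial dependence on $d$.

**Our results.** Our first result is such a data structure (Theorem 3). Fix $0<\rho\le1$. At a given search radius, it uses storage $O((sdn)^{1+\rho})$ and query time $O(s^{2+\rho}d^{1+\rho}\log^3n)$, and achieves:

- approximation $O(p+\log\log s)$ for $1\le p<\infty$, with high probability for each fixed query;
- approximation $O(\log\log sd)$ for $p=\infty$, deterministically.

Thus, for fixed $p<\infty$, the approximation that [5] obtains in the plane holds in every dimension. For constant $d$, our query bound is larger than theirs by a factor $s^\rho\log^2n$. The space $H^s(l_p^d)$ contains $l_p^d$ and every finite subset of $l_\infty^s$ [5, Theorem 2]. So for fixed $p\in[1,\infty]$, a better order of approximation would improve Indyk's bound for $l_\infty$, which is optimal for decision trees [1].

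Our second group of results concerns embeddings of $H^s([0,I]^d_\infty)$ into $l_\infty^E$ at one distance scale, as in [5].

- For $1\le k\le\log s$, distortion $O(k)$ is achievable with $E=(2d)^{O(s^{1/k}\log s)}\log 2I$ (Theorem 1). At distortion $O(\log s)$, this is quasi-polynomial in $s$ and $d$.
- For $I\ge2$, distortion $D$, an integer, requires $E\ge e^{m/(8D)}$ whenever $2m\le d$ and $(m+1)^{2D}\le s$ (Theorem 2). Taking $s=d^{2D}$ proves the exponential dependence expected in [5], for every constant distortion.

For $d=s$, $I=2$ and fixed $D\ge256$, these bounds show that the optimal dimension is $\exp(s^{\Theta(1/D)})$ as $s\to\infty$. The lower bound also explains why our data structure does not use one embedding of the whole space. It chooses a new map into $l_\infty$ for each subproblem of a recursion.

**Outline.** §2 fixes notation and states the earlier results we use. §3 proves the two embedding bounds. §4 constructs data-dependent maps on the underlying space, and §5 builds the data structure from them. §6 records two extensions.

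## 2 Preliminaries

**Metric spaces.** We write $B(x,r)$ for the closed ball, and $\operatorname{dist}(x,S)$ for the distance from a point to a set, with $\operatorname{dist}(x,\emptyset)=\infty$. The cube $[0,I]^d$ with the $l_\infty$ metric is denoted $[0,I]^d_\infty$. The symbol $\log$ means $\log_2$.

Following [5], an *$\alpha$-embedding* is a 1-Lipschitz map that sends pairs at distance at least 1 to pairs at distance at least $\alpha$. Its *distortion* is $1/\alpha$. A bi-Lipschitz embedding of distortion $D$ rescales to a $1/D$-embedding, so our lower bound covers bi-Lipschitz embeddings too.

**Hausdorff metric.** The space $H^s(X)$ consists of the nonempty subsets of $X$ with at most $s$ points, with
$$d_H(A,B)=\max\Big\{\max_{a\in A}\operatorname{dist}(a,B),\ \max_{b\in B}\operatorname{dist}(b,A)\Big\}.$$

**Fact 1 ([5, Theorem 3])** *For $I\ge1$, the space $H^s([0,I]^d_\infty)$ has a $1/2$-embedding into $l_\infty^E$ with $E=2^{O(d)}s^2\log 2I$.*

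**Approximate nearest neighbor algorithms.** We solve the fixed-radius problem, known as point location in equal balls.

**Definition 1 ($c$-PLEB)** *Given a query, return either a database element within distance $c$ of it, or* NO. *The answer* NO *is allowed only if no element is within distance 1.*

In any metric space, $O(c)$-approximate nearest neighbor search reduces to $O(\log n)$ queries to rescaled $c$-PLEB instances, with polylogarithmic overhead in storage [6]. Our bounds count real operations, including $p$-th powers, roots and random draws, at unit cost.

**Fact 2 ([7])** *For every $\gamma>0$, the $c_0$-PLEB problem for $N$ points of $l_\infty^m$ has a deterministic solution with $c_0=O(1+\log_{1+\gamma}\log 4m)$, storage $O(mN^{1+\gamma}\log 2N)$ and query time $O(m\log 2N)$.*

**Splitting with little replication.** The next lemma is the region-growing argument of [7], in the form we need. Collections of vectors may contain repetitions.

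**Lemma 1** *Let $\gamma>0$ and $g>1$, and let $r$ be a positive even integer with $g^{(1+\gamma)^{r/2}}\ge mg$. Let $V$ be a collection of at most $N$ vectors in $\mathbb R^m$. Suppose that each vector has a coordinate that is at most 0, and that for each $y$ at most $N/g$ vectors have $v_y\le r$.*

*Then one can compute buckets $V_0,\dots,V_m\subseteq V$ and thresholds $t_1,\dots,t_m\in[-\infty,r)$, at most $N$ of them finite, with the following properties.*

- *Each bucket has size at most $N/g$, and $\sum_y|V_y|^{1+\gamma}\le N^{1+\gamma}$.*
- *Route $q\in\mathbb R^m$ to the least $y$ with $q_y\le t_y$, or to 0 if there is none. The resulting bucket contains every $v\in V$ with $\|v-q\|_\infty\le1$.*

**Proof:** Start with $U=V$ and process $y=1,\dots,m$ in order. At step $y$, let $\mu(t)=|\{v\in U:v_y\le t\}|/N$. If $\mu(0)\le1/(mg)$, skip $y$ by setting $t_y=-\infty$ and $V_y=\emptyset$.

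Otherwise some $t\in\{0,2,\dots,r-2\}$ satisfies $\mu(t+2)^{1+\gamma}\le\mu(t)$. If none did, we would have $\mu(0)<\mu(r)^{(1+\gamma)^{r/2}}\le1/(mg)$. Set $t_y=t+1$ and $V_y=\{v\in U:v_y\le t+2\}$. Then delete from $U$ the vectors with $v_y\le t$, of which there is at least one. After the last step set $V_0=U$.

For $y\ge1$ the hypothesis gives $|V_y|\le N/g$. Every vector in $V_0$ has $v_y\le0$ for some skipped $y$, so $|V_0|\le m\cdot N/(mg)$. For $y\geq 1$, the quantity $(|V_y|/N)^{1+\gamma}$ is at most $1/N$ times the number of vectors deleted at step $y$. Also $(|V_0|/N)^{1+\gamma}\le|V_0|/N$. Summing proves the first property.

Let $\|v-q\|_\infty\le1$. If $v$ is deleted at step $y$, then $q_y\le t_y$. Hence, if $q$ is routed to 0, then $v$ is never deleted. If $q$ is routed to $y\ge1$, then $v\in U$ at the start of step $y$ and $v_y\le t_y+1$, so $v\in V_y$. ■

## 3 Embeddings of Hausdorff metrics over $l_\infty^d$

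In this section $\|\cdot\|$ is the $l_\infty$ norm.

### 3.1 Upper bound

**Theorem 1** *Let $1\le k\le\log s$ be an integer, and let $t=\lceil s^{1/k}\ln s\rceil+k$. For $d>t$ and $I\ge1$, the space $H^s([0,I]^d_\infty)$ has a $\frac1{128k}$-embedding into $l_\infty^E$ with*
$$E\le(Cd/t)^{t+1}\log 2I,$$
*where $C$ is an absolute constant.*

For $d\le t$, Fact 1 already gives $E=2^{O(t)}\log 2I$.

An $s$-point set is determined by its projections onto $s$ coordinates at a time, as used for example in [9]. Fewer coordinates do not suffice: compare $\{e_1,\dots,e_{s-1}\}$ with the same set together with the origin, on at most $s-2$ coordinates. We attach Lipschitz labels to the points so that one label and $t$ coordinates do locate any given point. The recursive definition of the labels is modeled on Littlestone's mistake trees [12], and the greedy choice of coordinates resembles the construction of witness sets in [11].

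**Proof:** A *pattern* $\sigma$ is a list of pairs $(i,v)\in\{1,\dots,d\}\times\mathbb R$, and $|\sigma|$ is its length. Put $\sigma(x)=\max_{(i,v)\in\sigma}|x_i-v|$. For a list $J$ of indices, let $x|J$ be the pattern $((i,x_i))_{i\in J}$, and let $\|x\|_J=\max_{i\in J}|x_i|$. Lists may have repetitions, maxima over the empty list are 0, and $+$ denotes concatenation.

For $x\in A$ and $|\sigma|\le t$, define $W_0^A(\sigma,x)=\sigma(x)$ and
$$W_{j+1}^A(\sigma,x)=\max\Big\{\sigma(x),\ \max_{|J|\le t-|\sigma|}\ \min_{y\in A}\ \max\big\{W_j^A(\sigma+x|J,\,y),\ \tfrac12-\|x-y\|\big\}\Big\}.$$
The labels of $x$ are
$$\theta_j^A(x)=\max_{|J|\le t}W_j^A(x|J,\,x),\qquad j=0,\dots,k.$$
Choosing $y=x$ shows by induction that $\sigma(x)\le W_j^A(\sigma,x)\le\max\{\sigma(x),1/2\}$. So all labels lie in $[0,1/2]$. Also $\theta_0^A=0$.

**Claim 1** *Suppose $d_H(A,B)\le\eta$, and let $x\in A$ and $x'\in B$ satisfy $\|x-x'\|\le\eta$. Suppose $\sigma$ and $\sigma'$ have the same list of indices, with corresponding values within $\eta$. Then $|W_j^A(\sigma,x)-W_j^B(\sigma',x')|\le2\eta$. Consequently $|\theta_j^A(x)-\theta_j^B(x')|\le2\eta$.*

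**Proof:** We have $|\sigma(x)-\sigma'(x')|\le2\eta$, which settles $j=0$. In the inductive step, the same lists $J$ are allowed on both sides. Each $y\in A$ has a $y'\in B$ within $\eta$, and conversely. The induction hypothesis applies to $(\sigma+x|J,y)$ and $(\sigma'+x'|J,y')$, and $\|x-y\|$ differs from $\|x'-y'\|$ by at most $2\eta$. ■

**Claim 2** *For every $a\in A$ we have $\theta_k^A(a)>1/8$.*

**Proof:** Suppose not, so that $W_k^A(\emptyset,a)\le1/8$. Let $\lambda=s^{1/k}$ and $N(\sigma)=|\{y\in A:\sigma(y)\le1/8\}|$.

We run $k$ rounds. With $j$ rounds left, the state is a triple $(\sigma,x,J)$ with $x\in A$ and $W_j^A(\sigma,x)\le1/8$. Its *potential* is $N(\sigma+x|J)$. The potential is at least 1, because it counts $x$. We start from $(\emptyset,a,\emptyset)$, whose potential is at most $s$, and no step below increases the potential.

In a round, append indices to $J$ for as long as some index multiplies the potential by at most $1-1/\lambda$. Over all rounds there are at most $\lambda\ln s$ such steps. Each round begins with $|J|\le1$, so $|\sigma|+|J|\le\lambda\ln s+k\le t$ throughout.

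When no such index remains, put $\sigma'=\sigma+x|J$. The definition of $W_j^A$ gives a point $y\in A$ with $W_{j-1}^A(\sigma',y)\le1/8$ and an index $i$ with $|x_i-y_i|\ge3/8$. By the stopping rule, more than a $1-1/\lambda$ fraction of the points counted by $N(\sigma')$ have $i$-th coordinate within $1/8$ of $x_i$. None of them has $i$-th coordinate within $1/8$ of $y_i$. We end the round by moving to the state $(\sigma',y,(i))$, which multiplies the potential by less than $1/\lambda$.

After $k$ rounds the potential is less than $s/\lambda^k=1$, a contradiction. ■

Put $\delta=1/(64k)$.

**Claim 3** *For every $a\in A$ there are $j<k$ and a list $J$ with $|J|\le t$ such that, for all $y\in A$,*
$$\|y-a\|_J\le2\delta\ \text{ and }\ \theta_j^A(y)\le\theta_j^A(a)+4\delta\quad\Longrightarrow\quad\|y-a\|<\tfrac12 .$$

**Proof:** We omit the superscript $A$. By Claim 2, some $j<k$ has $\theta_{j+1}(a)>\theta_j(a)+8\delta$. Choose $J_1$ with $\theta_{j+1}(a)=W_{j+1}(a|J_1,a)$. This value is positive while $(a|J_1)(a)=0$, so it is attained by the second term of the recursion, at some list $J_2$. Let $J=J_1+J_2$. Then $|J|\le t$, and every $y\in A$ satisfies
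$$\max\big\{W_j(a|J,y),\ \tfrac12-\|a-y\|\big\}\ge\theta_{j+1}(a).$$
If $y$ meets the two hypotheses, Claim 1 gives
$$W_j(a|J,y)\le W_j(y|J,y)+4\delta\le\theta_j(y)+4\delta\le\theta_j(a)+8\delta<\theta_{j+1}(a).$$
Therefore $\frac12-\|a-y\|\ge\theta_{j+1}(a)>0$. ■

For each $j<k$ and each set $K$ of $t+1$ coordinates, define
$$\pi_{j,K}(A)=\big\{\big((a_i)_{i\in K},\ \theta_j^A(a)/2\big):a\in A\big\}\in H^s([0,I]^{t+2}_\infty).$$
These maps are 1-Lipschitz by Claim 1. Suppose that $d_H(\pi_{j,K}(A),\pi_{j,K}(B))\le\delta$ for all $j$ and $K$. We show that $d_H(A,B)<1$.

Let $a\in A$, and take $j$ and $J$ from Claim 3. Using any $K$ that contains $J$, we find $b\in B$ with $\|a-b\|_J\le\delta$ and $|\theta_j^A(a)-\theta_j^B(b)|\le2\delta$. Fix this $b$ and consider any coordinate $i$. Using a $K$ that contains $J$ and $i$, we find $y\in A$ with $\|y-b\|_{J+(i)}\le\delta$ and $|\theta_j^A(y)-\theta_j^B(b)|\le2\delta$. Claim 3 applies to $y$, so $|a_i-b_i|<1/2+\delta$. As $i$ was arbitrary, $\|a-b\|<1$. The same argument works with $A$ and $B$ exchanged.

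So if $d_H(A,B)\ge1$, some $\pi_{j,K}$ keeps the two sets more than $\delta$ apart. Compose each $\pi_{j,K}$ with the embedding of Fact 1, rescaled to distance $\delta$, and concatenate the results. This is a $\delta/2$-embedding of dimension
$$k\binom d{t+1}2^{O(t)}s^2\log(128kI).$$
The theorem follows from $k\le t$, $s\le e^t$ and $\binom d{t+1}\le(ed/t)^{t+1}$. ■

### 3.2 Lower bound

**Theorem 2** *Let $D$ and $m$ be positive integers with $2m\le d$ and $(m+1)^{2D}\le s$. Every $1/D$-embedding of $H^s([0,2]^d_\infty)$ into $l_\infty^E$ has $E\ge e^{m/(8D)}$.*

We compare the even sign changes of a vector with its odd sign changes, in the spirit of the parity gadget of [4]. Flipping any one sign exchanges the two sets. To keep the sets small, we move a vector toward the origin as more of its signs are flipped.

**Proof:** We may work in $[-1,1]^{2m}$. Let $\mathbb T=\mathbb R/8\mathbb Z$, and let $\omega:\mathbb T\to\mathbb R^2$ trace the boundary of $[-1,1]^2$ at unit speed. Then $\omega$ is 1-Lipschitz, $\|\omega(\alpha)\|=1$, and $\omega(\alpha+4)=-\omega(\alpha)$. Give $\mathbb T^m$ the maximum metric and the uniform probability measure $\mu$.

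For $z\in\mathbb T^m$, put $v(z)=(\omega(z_1),\dots,\omega(z_m))$. For $T\subseteq\{1,\dots,m\}$, let $z^T$ be $z$ with 4 added to the coordinates in $T$, and let $h(T)=\max\{0,1-|T|/(2D+1)\}$. Define
$$A_z=\{0\}\cup\{h(T)v(z^T):|T|\text{ even}\},\qquad B_z=\{0\}\cup\{h(T)v(z^T):|T|\text{ odd}\}.$$
At most $(m+1)^{2D}$ sets $T$ have $h(T)>0$, and both parities occur among them. Hence $|A_z|,|B_z|\le s$.

**Claim 4** *The maps $z\mapsto A_z$ and $z\mapsto B_z$ are 1-Lipschitz. Moreover, for all $z$ and $i$:*

- *$d_H(A_z,B_z)\ge1$;*
- *$d_H(A_z,B_{z^{\{i\}}})$ and $d_H(B_z,A_{z^{\{i\}}})$ are at most $1/(2D+1)$.*

**Proof:** Each point $h(T)v(z^T)$ is a 1-Lipschitz function of $z$, which gives the first assertion.

The point $v(z)\in A_z$ is at distance 1 from the origin. If $|T|$ is odd and $j\in T$, then the $j$-th block of $v(z)-h(T)v(z^T)$ is $(1+h(T))\omega(z_j)$, of norm at least 1. So $\operatorname{dist}(v(z),B_z)\ge1$.

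Finally, let $T'=T\triangle\{i\}$. Then $T$ and $T'$ have opposite parities, $z^T=(z^{\{i\}})^{T'}$, and $|h(T)-h(T')|\le1/(2D+1)$. ■

Let $f$ be a $1/D$-embedding. Consider one of the $2E$ functions $G(z)=\pm(f_\ell(A_z)-f_\ell(B_z))$, and let $S_0=\{z:G(z)\ge1/D\}$. By Claim 4, the $2E$ sets obtained in this way cover $\mathbb T^m$. It therefore suffices to prove $\mu(S_0)\le\frac12e^{-m/(8D)}$.

Claim 4 also shows that $G$ is 2-Lipschitz and that
$$G(z)+G(z^{\{i\}})\le\frac2{2D+1}<\frac1D .$$
Let $w=1/(4D)$, and define the compact sets $S_i=S_{i-1}+[-w,w]e_i$ for $i=1,\dots,m$. On $S_m$ we have $G\ge1/D-2w=1/(2D)$, so $S_m$ never contains both $z$ and $z^{\{i\}}$. Thus $\mu(S_m)\le1/2$, and $S_m$ meets each circle parallel to a coordinate axis in length at most 4.

Take a circle in direction $i$ that meets $S_{i-1}$. On this circle, $S_i$ is the closed $w$-neighborhood of $S_{i-1}$. It is not the whole circle, so its length exceeds that of $S_{i-1}$ by at least $2w$. Since its length is at most 4, the ratio of the two lengths is at most $1-2w/4$. Integrating over circles gives
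$$\mu(S_{i-1})\le\Big(1-\frac1{8D}\Big)\mu(S_i).$$
Multiplying these $m$ inequalities completes the proof. ■

## 4 Data-dependent maps on the underlying space

In this section and the next, $0<\rho\le1$ is fixed, $s\ge4$ and $n\ge2$. Implicit constants may depend on $\rho$, but not on $p$, $s$, $d$ or $n$. Let $\gamma=\rho/10$, let $u_0$ be a large enough constant depending on $\rho$, and put
$$u=\begin{cases}\max\{s,\log n,u_0\}&\text{if }p<\infty,\\ \max\{sd,u_0\}&\text{if }p=\infty,\end{cases}\qquad g=u^\gamma\ge2,\qquad L=sg^2\le u^2 .$$
Let $r$ be the least even integer with $\gamma(1+\gamma)^{r/2}\ge13$. It is a constant, and it meets the condition of Lemma 1 for every $m\le u^{12}$.

The following lemma covers a well-spread point set by a few regions, each of which stays sparsely populated when enlarged.

**Lemma 2** *There is a radius $R$, with $R=O(p)$ for $p<\infty$ and $R=O(\log\log 4d)$ for $p=\infty$, such that the following holds. Let $M>0$, and let $P$ be a multiset of at most $LM$ points of $l_p^d$, with at most $M$ points in any ball of radius $R$. Then one can construct functions $\phi_1,\dots,\phi_m:\mathbb R^d\to[0,\infty)$, where $m\le u^{12}$, such that:*

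*(a) Every $x\in\mathbb R^d$ has $\phi_y(x)=0$ for some $y$.*

*(b) For each $y$, at most $gM$ points of $P$ have $\phi_y(x)\le r$.*

*(c) For each fixed pair with $\|x-x'\|_p\le1$, we have $\max_y|\phi_y(x)-\phi_y(x')|\le1$ with probability at least $1-u^{-16}$. For $p=\infty$ the construction is deterministic and the inequality always holds.*

*(d) Any $N\geq 1$ of the functions can be stored in space $O(Ndsu^{5\gamma})$. Given $x$, the stored functions with $\phi_y(x)\le r$ can be listed, with their values, in time $O(dsu^{5\gamma})$.*

### 4.1 The case $p=\infty$

We stop the tree of [7] early and use the distances to its cells.

**Proof of Lemma 2 for $p=\infty$:** Let $r'$ be the least even integer with $(1+\gamma)^{r'/2}\ge\log 4d$. Put $w=r+1$ and $R=w(r'+1)$. Each node of our tree has an axis-parallel box and a multiset $P'\subseteq P$. The root has $\mathbb R^d$ and $P$. A node is a leaf if $|P'|\le M$.

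At any other node, let $z$ be a coordinatewise median of $P'$. *Set aside* the points of $P'$ in $B(z,R)$, of which there are at most $M$. Let $\psi(x)\in\mathbb R^{2d}$ have coordinates $(R\pm(x_i-z_i))/w$. For every remaining point $x$, the vector $\psi(x)$ has a negative coordinate. A given coordinate of $\psi$ is at most $r'$ only strictly on one side of a median, hence for at most half of $P'$.

Apply Lemma 1 to these vectors, with $|P'|,2d,2,r'$ in place of $N,m,g,r$. Routing $\psi(q)$ partitions the node's box into at most $2d+1$ boxes. The nonempty boxes, with their buckets, are the children.

Bucket sizes at least halve at each level, so there are at most $\lceil\log L\rceil$ levels of internal nodes. On each level $\sum|P'|^{1+\gamma}\le(LM)^{1+\gamma}$, so a level has at most $L^{1+\gamma}$ internal nodes. The tree therefore has $O(dL^{1+\gamma}\log L)=O(dsu^{5\gamma})$ nodes, which is at most $u^{12}$.

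Let $\phi_y$ be the distance to the box of leaf $y$. The leaf boxes partition $\mathbb R^d$, which gives (a), and (c) is immediate. If $x\in P$ and $\phi_y(x)\le r$, then some $q$ in that box has $\|q-x\|_\infty\le w$. By Lemma 1, $x$ follows $q$ down to the leaf unless it is set aside on the way. There are thus at most $M(1+\lceil\log L\rceil)\le gM$ such points, which proves (b).

For (d), expand each routing rule into a chain of comparisons. This gives a tree of size $O(dsu^{5\gamma})$ in which each edge imposes one axis-parallel halfspace. The $l_\infty$ distance to a nonempty box is the maximum of the distances to its defining halfspaces, so one traversal computes every $\phi_y(x)$. ■

### 4.2 The case $p<\infty$

We first construct one balanced random cut. Centering at the median and raising coordinates to the $p$-th power is due to Kush, Nikolov and Tang [10]. We round the result with exponential clocks, as in [3].

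**Claim 5** *Suppose the points of $P$ carry nonnegative weights of total $W>0$, and every ball of radius $R$ has weight at most $W/2$. There is a random map $h:\mathbb R^d\to\{0,1\}$, stored in space $O(d)$ and evaluated in time $O(d)$, such that:*

- *both $h^{-1}(0)$ and $h^{-1}(1)$ always have weight at least $W/4$;*
- *$\Pr[h(x)\ne h(x')]\le4p/R$ whenever $\|x-x'\|_p\le1$.*

**Proof:** Let $z$ be a coordinatewise weighted median. Let $a(x)\in[0,\infty)^{2d}$ list the positive and negative parts of the coordinates of $x-z$. Then $\|a(x)\|_p=\|x-z\|_p$ and $\|a(x)-a(x')\|_p\le\|x-x'\|_p$.

Independently draw $\tau$ uniformly from $[R/2,R]$ and $\xi_1,\dots,\xi_{2d}$ from the exponential distribution of rate 1. The *class* of $x$ is 0 if $\|x-z\|_p\le\tau$. Otherwise it is the least $j$ that maximizes $a_j(x)^p/\xi_j$.

Class 0 lies in $B(z,R)$, and every other class lies strictly on one side of a median. So each class has weight at most $W/2$. Some union of classes has weight in $[W/4,W/2]$: take a single class of weight at least $W/4$ if there is one, and otherwise add classes until the total reaches $W/4$. Let $h$ be the indicator of this union.

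It remains to bound the probability that $x$ and $x'$ have different classes. Exactly one of them has class 0 with probability at most $2/R$. They can both have nonzero classes only if $\|a(x)\|_p\ge R/2$, so assume this. Let $\alpha$ and $\beta$ be the coordinatewise minimum and maximum of $a(x)$ and $a(x')$. For $\alpha_j>0$, the event that $\alpha_j^p/\xi_j>\beta_l^p/\xi_l$ for all $l\ne j$ has probability
$$\frac{\alpha_j^p}{\alpha_j^p+\sum_{l\ne j}\beta_l^p}\ge\frac{\alpha_j^p}{\|\beta\|_p^p}.$$
These events are disjoint, and each forces the two maximizers to agree. By Hölder's inequality, the maximizers therefore differ with probability at most
$$\frac{\sum_j(\beta_j^p-\alpha_j^p)}{\|\beta\|_p^p}\le\frac{p\sum_j\beta_j^{p-1}(\beta_j-\alpha_j)}{\|\beta\|_p^p}\le\frac{p\|\beta-\alpha\|_p}{\|\beta\|_p}\le\frac{2p}R .$$
The total is at most $(2+2p)/R\le4p/R$. ■

We combine these cuts by the weight-halving rule of the weighted majority algorithm [13].

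**Proof of Lemma 2 for $p<\infty$:** Build a binary tree in which every node assigns weights to all of $P$. At the root all weights are 1. A node is a leaf if its total weight $W$ is at most $2M$. At any other node, every ball of radius $R$ has weight at most $M<W/2$, and we draw $h$ from Claim 5 with fresh randomness. Child $b\in\{0,1\}$ inherits the weights, except that points with $h(x)\ne b$ have their weights halved.

The total weight of a child is at most $7W/8$. Since $L\le u^2$, the depth is at most $k=\lceil16\ln u\rceil$, and there are at most $2^k\le u^{12}$ leaves.

We have $g\ge e^{\gamma(k-1)/16}$. By the entropy bound on binomial sums, there is therefore a constant $\delta>0$ such that, for $u\ge u_0$,
$$2^{1+r\delta k}\le g\qquad\text{and}\qquad(k+1)\sum_{j\le r\delta k}\binom kj\le g. \tag{1}$$
Set $R=4p(4e)^{1/\delta}$. For a leaf $y$, let $\mathrm{err}_y(x)$ count the nodes on the path to $y$ at which $h(x)$ disagrees with the direction of the path. Define $\phi_y(x)=\mathrm{err}_y(x)/(\delta k)$.

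Following the values $h(x)$ from the root leads to a leaf with no disagreements, which gives (a).

At leaf $y$, a point $x\in P$ has weight $2^{-\mathrm{err}_y(x)}$, and the weights sum to at most $2M$. So at most $2M\cdot2^{r\delta k}\le gM$ points have $\phi_y(x)\le r$. This is (b).

For (c), note that $|\mathrm{err}_y(x)-\mathrm{err}_y(x')|$ is at most the number of cuts on the path to $y$ that separate $x$ from $x'$. Fix a binary string of length $k$ and a set of more than $\delta k$ positions in it. There are at most $4^k$ such choices. Conditioned on its ancestors, a node is internal and separates the pair with probability at most $4p/R$. So the inequality in (c) fails with probability at most
$$4^k(4p/R)^{\delta k}=e^{-k}\le u^{-16}.$$

For (d), keep only the paths to the $N$ chosen leaves, in space $O(Nkd)$. Given $x$, search from the root and abandon a branch once it has more than $r\delta k$ disagreements. By (1), this evaluates at most $g$ cuts and takes time $O(dg)$. ■

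## 5 Approximate Nearest Neighbor Problem

**Theorem 3** *Fix $0<\rho\le1$, and let $1\le p\le\infty$, $s\ge4$ and $n\ge2$. The $c$-PLEB problem for at most $n$ elements of $H^s(l_p^d)$ can be solved with storage $O((sdn)^{1+\rho})$ and query time $O(s^{2+\rho}d^{1+\rho}\log^3n)$, where*
$$c=\begin{cases}O(p+\log\log s)&\text{if }p<\infty,\\ O(\log\log sd)&\text{if }p=\infty.\end{cases}$$
*The implicit constants depend only on $\rho$. For $p=\infty$ the data structure is deterministic. For $p<\infty$, each fixed query is answered correctly with probability at least $1-(s+\log n)^{-10}$.*

We cover the dense parts of the underlying space by a few landmarks. Sets that stay near the landmarks are described well by their distances to them. Every other set has a point in a sparse part, and this lets us split the database. A similar distinction between dense and sparse parts underlies [7, 8].

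**Proof:** The data structure is a tree. Each node is built for a family of $N\ge1$ database sets, and the root is built for the whole database. Take $R$ from Lemma 2 and put $\Lambda=2R+r+1$.

**Landmarks.** Let $M=N/g^2$, and form the multiset of all points of the $N$ sets. It has at most $sN=LM$ elements. While some remaining point $z$ has more than $M$ remaining points in $B(z,2R)$, make $z$ a *landmark* and delete those points.

Let $Z$ be the set of landmarks and $P$ the multiset that remains. Then $|Z|\le L$, and every deleted point is within $2R$ of $Z$. A ball of radius $R$ that contains a point $z\in P$ lies in $B(z,2R)$, so it contains at most $M$ points of $P$. Hence Lemma 2 applies to $P$.

Call a database set *anchored* if all its points are within $\Lambda$ of $Z$, and *free* otherwise.

**Anchored sets.** These sets are handled at the current node by a *side structure*. It is consulted only when every point of the query $Q$ is within $\Lambda+1$ of $Z$. This condition holds whenever $Q$ is within distance 1 of an anchored set.

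The map $F(A)=(\operatorname{dist}(z,A))_{z\in Z}$ is 1-Lipschitz into $l_\infty^{|Z|}$. Store the images of the anchored sets using Fact 2, with exponent $\gamma$. If some anchored set is within distance 1 of $Q$, then the query $F(Q)$ returns a set. Any returned set $A$ has $\|F(A)-F(Q)\|_\infty\le c_0$. For $q\in Q$, with nearest landmark $z$,
$$\operatorname{dist}(q,A)\le\Lambda+1+\operatorname{dist}(z,A)\le\Lambda+1+\operatorname{dist}(z,Q)+c_0\le2\Lambda+2+c_0.$$
The same holds with $A$ and $Q$ exchanged, so $d_H(A,Q)\le2\Lambda+2+c_0$. Here $c_0=O(\log\log u)$. This gives the stated value of $c$ if $p=\infty$, or if $s\ge\sqrt{\log n}$.

In the remaining case, $p<\infty$ and $s<\sqrt{\log n}$, the side structure is a table instead. For each $s$-tuple of landmarks, viewed as a set, store an anchored set within distance $\Lambda+2$ of it, if there is one. The table has at most $L^s=n^{o(1)}$ entries. A query replaces each of its points by the nearest landmark and looks up the resulting tuple, padded by repetitions. This tuple is within $\Lambda+1$ of $Q$. So the entry is filled whenever an anchored set is within distance 1 of $Q$, and any set found there is within $2\Lambda+3=O(p)$ of $Q$.

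**Free sets.** Apply Lemma 2 to $P$, with fresh randomness. For any set $A$, define $f(A)\in\mathbb R^m$ by
$$f_y(A)=\min_{x\in A}\ \max\{\phi_y(x),\ \Lambda-\operatorname{dist}(x,Z)\}.$$
A free set has a point farther than $\Lambda$ from $Z$, so by (a) its image has a zero coordinate. If a set of the family has $f_y(A)\le r$, then it has a point $x$ with $\phi_y(x)\le r$ and $\operatorname{dist}(x,Z)\ge2R+1$. That point was not deleted, so it belongs to $P$. By (b), at most $gM=N/g$ sets of the family have $f_y(A)\le r$.

We may therefore apply Lemma 1 to the images of the free sets. Build a child for each nonempty bucket, and keep only the at most $N$ functions $\phi_y$ whose thresholds are finite. Since $g\ge2$, the tree has at most $1+\log n$ levels.

**Queries.** At each node, consult the side structure if its condition holds, and stop if it returns a set. Otherwise route $f(Q)$ as in Lemma 1 and continue at the corresponding child. Answer NO if there is no such child.

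We have seen that every returned set is within distance $c$ of $Q$. Now suppose $d_H(A^*,Q)\le1$ for a database set $A^*$. Pair each point of either set with a nearest point of the other. This gives at most $2s$ fixed pairs, each at distance at most 1.

Consider a visited node whose family contains $A^*$. If $A^*$ is anchored, the side structure returns a set. If $A^*$ is free and the inequality in (c) holds for all the pairs, then $\|f(A^*)-f(Q)\|_\infty\le1$. In that case the query either stops with an answer or moves to a child whose family contains $A^*$. Thus the search never fails when $p=\infty$.

For $p<\infty$, the node visited at each level is determined by the random choices at its ancestors, and its own choices are fresh. The failure probability is therefore at most
$$2s(1+\log n)u^{-16}\le4u^{-14}\le(s+\log n)^{-10}.$$

**Time and storage.** At a node, the distances between $Q$ and $Z$ take time $O(sLd)$, and the side structure takes time $O(L\log n)$. All thresholds are less than $r$, so routing needs only the values $\phi_y(x)\le r$ for $x\in Q$. By (d), these take time $O(s^2du^{5\gamma})$. The whole query takes time $O(s^2du^{5\gamma}\log^2n)$.

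A node with $N$ sets occupies space $O(dsu^{5\gamma}N^{1+\gamma}n^\gamma)$. The factor $n^\gamma$ absorbs both the table and the logarithm in Fact 2. By Lemma 1, $\sum N^{1+\gamma}\le n^{1+\gamma}$ on every level, so the total storage is $O(dsu^{5\gamma}n^{1+2\gamma}\log n)$. Substituting $u=O(sd\log n)$ and $\gamma=\rho/10$ gives both bounds. ■

## 6 Extensions

**Constant approximation.** In low dimension, [5] also obtains a constant approximation with storage $n^{O(\log s)}$. For fixed $p<\infty$, this too extends to every dimension. In the side structures only, apply Fact 2 with exponent $\log 4L$ in place of $\gamma$. Then $c_0=O(1)$, and $L=s^{O(1)}$ whenever the table is not used. We obtain approximation $O(p)$ and storage $d\,n^{O(\log s)}$, with the query time and success probability of Theorem 3.

**Reducing the underlying dimension.** Section 6 of [5] asks whether the dimension of the underlying space can be reduced to about $\log s$ by using larger sets. The proof of Theorem 1 gives a partial answer for $p=\infty$, at one scale and in a bounded box. Take $k=\lfloor\log s\rfloor$, and place the sets $\pi_{j,K}(A)$ in fixed translates of $[0,I]^{t+2}$ that are more than $I$ apart. The Hausdorff distance between two such unions is the maximum of the distances between corresponding parts. The result is an $\Omega(1/\log s)$-embedding of $H^s([0,I]_\infty^d)$ into $H^{s'}(l_\infty^{O(\log s)})$, with $s'=(2d)^{O(\log s)}$.
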